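# The Power of $\log\log n$ Rounds for Polynomial-Size Coverage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of data collection are needed to maximize an unknown weighted coverage function on $n$ elements under a cardinality constraint. For general monotone submodular functions, a constant approximation takes $\Omega(\log n/\log\log n)$ rounds of polynomially many value queries. We show that a coverage function with a universe of size $m$ can be *recovered exactly* in $\lceil\log_2\log_2(m+1)\rceil$ rounds of $\mathrm{poly}(n,m)$ exact value queries. For polynomial-size universes, this reduces the rounds needed for a $1-1/e$ approximation from $O(\log n)$ to $\log_2\log_2 n+O(1)$.

With slightly fewer rounds, choosing the queries has no worst-case advantage over passive sampling. For coverage functions with unknown curvature $c$ and any fixed $\epsilon>0$, polynomially many uniformly random feasible sets give a $1-c-\epsilon$ approximation. No algorithm with $o(\log\log n/\log\log\log n)$ rounds of polynomially many queries beats $1-c+o(1)$, even on universes of size $2n$.

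## 1 Introduction

An objective that is learned from data is often a coverage function: each available element covers part of a universe, and a solution is worth the total weight that it covers.

- **Retrieval:** documents cover user intents, and we want $k$ documents that satisfy many users.
- **Tagging and advertising:** tags or channels cover the people they reach, and we want $k$ of them with a large joint audience.
- **Summarization:** the facility location objective $\sum_u\max_{x\in S}w_{ux}$, with $w_{ux}\ge0$, is a coverage function with at most one universe point for each pair $(u,x)$.

In these examples the universe has polynomial size. We consider a decision maker who cannot see the universe and observes only the values of sets.

**Optimization from samples.** Balkanski, Rubinstein and Singer [2] proved that polynomially many samples, from any distribution, give no constant approximation for such functions. They then showed that bounded curvature restores a guarantee [1]. For monotone submodular functions with known curvature $c$, the optimal ratio from uniformly random feasible sets is $(1-c)/(1+c-c^2)$.

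This guarantee vanishes at $c=1$, which happens as soon as one element of positive value is covered by the others. The natural remedy is to collect a batch of data, inspect it, and design another batch. For general submodular functions this takes a nearly logarithmic number of batches [4]. That lower bound does not address coverage functions, the class for which samples were first shown to fail.

*How many rounds of data does it take to do better than samples on coverage functions, and how many to find the optimum?*

For polynomial-size universes, both answers are $\log\log n$ up to a factor of $O(\log\log\log n)$. The table gives the ratio for curvature $c\in[0,1]$, in the worst case over the function and the constraint $k$, with polynomially many exact values. Logarithms are in base two.

| Access to the function | Approximation ratio | Reference |
|---|---|---|
| Uniformly random feasible sets | at least $1-c-\epsilon$ | Theorem 2 |
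| $(\frac12-o(1))\frac{\log\log n}{\log\log\log n}$ rounds | at most $1-c+o(1)$ | Theorem 3 |
| $\log\log n+O(1)$ rounds | $1$, by exact recovery | Theorem 1 |

The last row ignores computation. The recovery itself takes polynomial time, after which one can compute a $1-1/e$ approximation [14] or a $1-c/e-\epsilon$ approximation [16] without further queries.

For exact recovery the bounds are tight (Theorem 1 and Appendix C). With polynomially many queries, $\Theta(\log\log n)$ rounds are necessary and sufficient. With a fixed number $r$ of rounds, the query complexity is $n^{\Theta((\log n)^{1/r})}$.

The first row holds for universes of any size. For $0<c<1$ and small $\epsilon$ it exceeds the ratio that is optimal for submodular functions in [1], and the algorithm does not need to know $c$.

Rounds here count batches of queries, not the parallel time spent between batches. We do not close the $\log\log\log n$ gap for approximation, and we do not determine the number of rounds for superpolynomial universes.

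**A high-level overview of the techniques.** Values of a coverage function reveal inner products between the indicator vectors of covered regions. These vectors lie in dimension at most $m$, so at most $m$ sets span the vectors of all sets of size at most $d$. The pairwise unions of these few sets span the vectors of all sets of size at most $2d$, and one round of queries prunes the unions back to a basis. Size $\log(m+1)$ suffices to span the whole space, and doubling reaches it in about $\log\log m$ rounds.

For hardness, we give an operation that turns a hard instance into one that takes an additional round. It splits elements into many copies, hides them among decoys, and masks large queries. The difficulty is to apply this operation repeatedly. Small sets must reveal exactly nothing, the decoys must have negligible total weight, and no singleton may be worth much more than a $1/k$ share of the optimum.

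### 1.1 Related work

**Samples.** The bound of [2] for polynomial-size coverage is $2^{-\Omega(\sqrt{\log n})}$. Theorem 3 with $c=1$ gives a bound of this form for a growing number of rounds. We take three ideas from [2]: matching small sets with signed combinations of product measures, masking large sets, and using limited independence to keep the universe small. The first is related to approximate inclusion-exclusion [13]. Chen et al. [7] obtain constant approximations when samples also reveal which points are covered.

**Adaptivity.** Balkanski and Singer [4] proved the $\Omega(\log n/\log\log n)$ lower bound for submodular functions, and studied adaptive sampling under curvature in [5]. For fixed $\epsilon$, the ratio $1-1/e-\epsilon$ is achievable in $O(\log n)$ rounds [3, 9, 10]. We know of no earlier algorithm with $o(\log n/\log\log n)$ rounds for polynomial-size coverage. Filmus et al. [11] separate coverage from submodular maximization in a different respect, the ratio when $k=\Theta(n)$.

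**Recovery.** Chakrabarty and Huang [6] recover a coverage function from $O(mn)$ queries by processing the elements sequentially. Lemma 2 below is a known fact about sparse polynomials and inclusion-exclusion [15, 12]. Extracting the atoms of a measure from multiplication operators is classical; see, for example, [8]. The new step in our algorithm is the doubling procedure that finds the basis.

## 2 Samples and rounds

Let $N$ be a ground set of $n$ elements. We identify a universe point with the set $A\subseteq N$ of elements that cover it. A *coverage function* is then given by a nonnegative measure $\mu$ on subsets of $N$:
$$f(S)=\mu\{A: A\cap S\ne\emptyset\}.$$
An *atom* is a set of positive mass. A universe of size $m$ gives at most $m$ atoms. We allow mass on $\emptyset$, which does not affect $f$. We write $S+x$ for $S\cup\{x\}$.

The function has *curvature $c$* if $f(S+x)-f(S)\ge(1-c)f(x)$ for all $S$ and $x\notin S$. This implies
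$$f(S)\ge(1-c)\sum_{x\in S}f(x).\tag{1}$$
A set is *feasible* if it has at most $k$ elements, and $S^\star$ denotes a feasible set of maximum value.

A *uniform sample* is a pair $(X,f(X))$ with $X$ uniform among feasible sets. An *$r$-round algorithm* submits $r$ batches of sets, of any sizes, and receives their exact values. Each batch may depend on earlier answers. An algorithm that uses samples from a fixed distribution is a special case of a one-round algorithm.

## 3 Exact recovery in few rounds

Let $m\ge3$ be a known bound on the universe size, let $U$ be the unknown collection of nonempty atoms, and put $D=\lfloor\log(m+1)\rfloor$. Equip $\mathbb R^U$ with the inner product $\langle g,g'\rangle=\sum_{A\in U}\mu(A)g(A)g'(A)$. Define
$$\phi_S(A)=\mathbf 1[A\cap S\ne\emptyset],\qquad \psi_S=1-\phi_S,\qquad V_j=\mathrm{span}\{\phi_S:|S|\le j\}.$$
Products of vectors are pointwise, so $\psi_P\psi_Q=\psi_{P\cup Q}$. Expanding gives
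$$\langle\phi_P,\phi_Q\rangle=f(P)+f(Q)-f(P\cup Q),\tag{2}$$
$$\langle\psi_x\phi_P,\phi_Q\rangle=f(P+x)+f(Q+x)-f(P\cup Q+x)-f(x).\tag{3}$$

**The algorithm.** Algorithm 1 maintains a small family of sets whose vectors span $V_j$, for rapidly growing $j$. It never sees these vectors. Since the inner product is positive definite, it can test their linear independence with the Gram matrix (2). The parameter $b$ trades queries for rounds.

---

**Algorithm 1** Recovery of a coverage function

**Input:** the bound $m$, and integers $b\ge2$, $r\ge1$ with $b^r\ge D$

1. Let $\mathcal B_0$ be the family of all singletons.
2. For $i=1,\dots,r$:
   - Let $\mathcal C_i$ consist of those unions of at most $b$ members of $\mathcal B_{i-1}$ that have size at most $D$, including $\emptyset$.
   - In one round, query $P\cup Q$ and $P\cup Q+x$ for all $P,Q\in\mathcal C_i$ and $x\in N$.
   - Scan $\mathcal C_i$ in order of increasing size. Put $P$ in $\mathcal B_i$ if $\phi_P$ is outside the span of the vectors already chosen in this scan.
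3. Compute the atoms and their masses from $\mathcal B_r$, as in the proof of Theorem 1.

---

**The analysis.** Lemma 1 shows that each round multiplies by $b$ the size of the sets that are spanned. Lemma 2 shows that size $D$ is enough.

**Lemma 1.** *For every $j\le\min(b^i,D)$, the vectors $\phi_P$ with $P\in\mathcal B_i$ and $|P|\le j$ span $V_j$.*

*Proof.* The case $i=0$ is immediate. Let $i\ge1$ and $|S|\le j$. Partition $S$ into possibly empty parts $S_1,\dots,S_b$, each of size at most $\min(b^{i-1},D)$. By induction, $\phi_{S_a}=\sum_P z_P\phi_P$, where $P$ ranges over members of $\mathcal B_{i-1}$ of size at most $|S_a|$. Equivalently,
$$\psi_{S_a}=\Big(1-\sum_Pz_P\Big)\psi_\emptyset+\sum_Pz_P\psi_P .$$
Multiply these $b$ identities. The result expresses $\psi_S$ as a combination of vectors $\psi_Q$, with $Q\in\mathcal C_i$ and $|Q|\le j$, whose coefficients sum to one. Hence $\phi_S$ is the same combination of the $\phi_Q$. By the order of the scan, each such $\phi_Q$ is spanned by members of $\mathcal B_i$ of size at most $j$. $\square$

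**Lemma 2.** $V_D=\mathbb R^U$.

*Proof.* Otherwise there is a nonzero $w\in\mathbb R^U$ with $\sum_Aw(A)\phi_S(A)=0$ for all $|S|\le D$. Define $w(\emptyset)$ so that the entries of $w$ sum to zero. The constant $1$ and these $\phi_S$ span all polynomials of degree at most $D$ in the bits $\mathbf 1[x\in A]$, so $w$ annihilates all such polynomials.

The support of $w$ has at most $m+1$ members. While more than one member remains, choose a bit on which they disagree and keep the smaller side. After at most $D$ steps exactly one remains. The product of the chosen literals has degree at most $D$ and is not annihilated by $w$, a contradiction. $\square$

**Theorem 1.** *Let $f$ be a coverage function with a universe of size at most $m$, and let $b^r\ge\lfloor\log(m+1)\rfloor$. Algorithm 1 deterministically recovers all nonempty atoms of $f$ and their masses in $r$ rounds. Each round makes at most $(n+m)^{2b+1}$ exact queries, on sets of size at most $2\log(m+1)+1$. For rational weights, the running time is polynomial in this query bound and the bit length of the answers.*

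*In particular, $\lceil\log\log(m+1)\rceil$ rounds of $(n+m)^5$ queries suffice.*

*Proof.* We have $|\mathcal B_0|=n$ and $|\mathcal B_i|\le m$ for $i\ge1$, which gives the query bound. By Lemmas 1 and 2, the vectors $\phi_P$ with $P\in\mathcal B_r$ form a basis of $\mathbb R^U$. Its Gram matrix is known and invertible. Equation (3) therefore gives the matrix of multiplication by $\psi_x$ in this basis, for every $x$. The equations $\langle1,\phi_P\rangle=f(P)$ give the coordinates of the constant vector $1$.

Start with a list containing only the vector $1$. For each $x\in N$ in turn, replace every $g$ in the list by $\psi_xg$ and $g-\psi_xg$, and discard zero vectors. The list always consists of the indicators of the classes of atoms that agree on the elements processed so far. It thus has at most $m$ members.

At the end, each $g$ is the indicator of a single atom $A$. The branches that led to $g$ specify $A$, and $\mu(A)=\langle g,g\rangle$. Every vector in the list is a $0/1$ vector expressed in a basis of $0/1$ vectors, so its coordinates have polynomial bit length by Cramer's rule. $\square$

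All queries are feasible when $k\ge2\log(m+1)+1$.

## 4 An optimal algorithm for uniform samples

**The algorithm.** The algorithm of [1] scores an element by its marginal contribution to a random set $R$. That score discards every point that $R$ covers. For coverage functions, inclusion-exclusion lets us discard only the points that $R$ covers many times.

Fix an integer $L\ge1$. Let $R$ be a uniformly random set of size $s=\min(k,\lfloor n/2\rfloor)-1$, and define
$$v_x=\mathbf E_R\,\mu\{A:x\in A,\ |A\cap R|\le L\}.$$

---

**Algorithm 2** Optimization from uniform samples

1. Compute the estimates $\hat v_x$ of Lemma 3.
2. Return the set $S$ of $k$ elements with the largest estimates.

---

**The analysis.** The following lemma is proved in Appendix A.

**Lemma 3.** *With $n^{O(L)}$ uniform samples and arithmetic operations, one can compute estimates that, with probability $1-o(1)$, satisfy $|\hat v_x-v_x|\le f(S^\star)/n^2$ for all $x$.*

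**Theorem 2.** *Let $f$ be a coverage function with curvature $c$ and a universe of any size. Without knowing $c$, Algorithm 2 uses $n^{O(L)}$ uniform samples and, with probability $1-o(1)$, returns a feasible set with*
$$f(S)\ge\Big(1-c-\frac1{L+1}-\frac2n\Big)f(S^\star).$$

*Proof.* By (1), the bound $v_x\le f(x)$, and the choice of $S$,
$$f(S)\ge(1-c)\sum_{x\in S}v_x\ge(1-c)\sum_{x\in S^\star}v_x-\frac2nf(S^\star).$$
Every atom that meets $S^\star$ contributes to the last sum unless it meets $R$ more than $L$ times. Thus
$$\sum_{x\in S^\star}v_x\ge f(S^\star)-\mathbf E_R\,\mu\{A:|A\cap R|>L\}.$$
Finally, $R$ is feasible, so (1) gives
$$(1-c)(L+1)\,\mu\{A:|A\cap R|>L\}\le(1-c)\sum_{x\in R}f(x)\le f(R)\le f(S^\star).$$
The three displays together prove the claim. $\square$

## 5 Hardness

We show that the ratio $1-c$ cannot be improved until the number of rounds is close to that of Theorem 1.

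**Technical overview.** For a possibly signed measure $\mu$, define its *moments* by $\mu[T]=\mu\{A:A\supseteq T\}$. In particular, $\mu[\emptyset]$ is its total mass. Write $\mu\equiv_d\nu$ if the moments agree for all $|T|\le d$. A random measure is *$d$-blind* if these moments are not random. By inclusion-exclusion, the values of its coverage function on sets of size at most $d$ are then fixed.

We build a sequence of blind instances, each containing the previous one at a secret location. A query made without knowing the location either covers everything or reaches the inner instance only through small sets. It therefore reveals nothing about the inner instance, and each level costs one round.

**Theorem 3.** *Let $r,a\ge1$ be integers with*
$$\big(16(r+1)(a+4)\big)^{r+2}\le\sqrt{\log n}.$$
*For every $c\in[0,1]$ there are a constraint $k$ and a distribution over weighted coverage functions on $n$ elements, with curvature $c$ and universe size at most $2n$, with the following property. Every randomized $r$-round algorithm that makes at most $n^a$ queries per round and returns a feasible set $S$ satisfies*
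$$\mathbf E\big[f(S)/f(S^\star)\big]\le1-c+2^{-\frac12\sqrt{\log n}}.$$

For constant $a$, the hypothesis allows $r=(\frac12-o(1))\log\log n/\log\log\log n$. The rest of this section proves the theorem.

**Parameters.** Put $\ell=\log n$, $h=\lceil\sqrt\ell\rceil$, $\eta=2^{-h}$ and $C=16(r+1)(a+4)$. For $0\le i\le r$, let
$$q_i=2^{hC^{i+1}},\quad t_i=q_i^2,\quad d_i=\Big\lfloor\frac{\ell}{8(r+1)\log q_i}\Big\rfloor,\quad k_i=t_0\cdots t_i,\quad \lambda_i=\frac{e^{4\eta(i+1)}}{k_i},$$
and let $k_{-1}=\lambda_{-1}=1$. The hypothesis $C^{r+2}\le\sqrt\ell$ gives $\lambda_i\le1$ and
$$h\ge d_0\ge\dots\ge d_r\ge1,\qquad\prod_{i=0}^rq_i^{8d_i}\le n,\qquad16(r+1)\eta\le2^{-\sqrt\ell/2}.\tag{4}$$

The first lemma imitates $t$ disjoint points of weight $1/t$ by a signed measure of very small total variation. Taking its absolute value barely increases the singleton moments, which is what makes the final ratio $1-c$.

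**Lemma 4.** *For $(q,t,d)=(q_i,t_i,d_i)$, there is a signed measure $\sigma$ on the subsets of a $t$-element set such that, for every element $x$:*

1. *$\sigma[\emptyset]=0$, $\sigma[\{x\}]=1/t$, and $\sigma[T]=0$ for $2\le|T|\le d$;*
2. *$|\sigma|[\{x\}]\le(1+\eta)/t$ and $|\sigma|[\emptyset]\le\eta/q$.*

*Proof.* Take the nodes $p_0=\eta^3$ and $p_j=j/d$ for $1\le j\le d$. Let $z_0,\dots,z_d$ be the Lagrange weights for evaluating a polynomial at $0$ from these nodes. Then $\sum_jz_j=1$, and $\sum_jz_jp_j^u=0$ for $1\le u\le d$. For $j\ge1$,
$$|z_j|=\frac{p_0}{p_j-p_0}\binom dj\le2d\eta^3\binom dj.$$
Hence $\sum_{j\ge1}|z_j|\le2h\eta^2\le\eta/2$, and so $\sum_j|z_j|\le1+\eta$.

Let $\mathrm{Ber}_p$ be the law of a set that contains each element independently with probability $p$, and let $\delta_\emptyset$ be the unit mass at $\emptyset$. Set
$$\sigma=\frac1t\sum_{j=0}^d\frac{z_j}{p_j}\big(\mathrm{Ber}_{p_j}-\delta_\emptyset\big).$$
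Its total mass is zero, and $\sigma[T]=\frac1t\sum_jz_jp_j^{|T|-1}$ for $T\ne\emptyset$. This gives the first property. The triangle inequality gives $|\sigma|[\{x\}]\le(1+\eta)/t$ and $|\sigma|[\emptyset]\le4/(t\eta^3)\le\eta/q$. $\square$

**Constructing the levels.** Level $i$ is a random measure $\mu_i$ on subsets of a ground set $N_i$, with coverage function $f_i$. Level $-1$ has one element, which covers one point of weight $1$. It is not random, so it is blind to every order. We construct the other levels inductively, together with the following properties.

**Lemma 5.** *For $0\le i\le r$, the measure $\mu_i$ is $d_i$-blind, and every realization satisfies:*

1. *its total mass is at most $1+2\eta(i+1)\le2$;*
2. *$f_i(x)\le\lambda_i$ for all $x$;*
3. *it has at most $\prod_{j=0}^iq_j^{8d_j}$ atoms;*
4. *some set of exactly $k_i$ elements has value at least $1$.*

*Proof.* Drop the subscript $i$, and use primes for level $i-1$. Let $N=[q]\times\mathbb F_t$, viewed as $q$ *cells* of $t$ elements each. The parameters satisfy
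$$k'\le|N'|\le q^{3/C},\qquad1/\eta\le q^{1/C}.\tag{5}$$
Identify $N'$ with a subset of $\mathbb F_t$. Separately, label the elements of $N$ by the field $\mathbb F_{qt}$.

The *secret* of this level consists of an injection $\iota:N'\to[q]$ and two functions $\rho:N'\to\mathbb F_t$ and $\tau:N\to\mathbb F_{qt}$. They are uniformly random, independent of each other and of $\mu'$.

*Step 1: splitting.* For each polynomial $\pi$ over $\mathbb F_t$ of degree less than $d$, define
$$\theta_\pi(y)=(\iota(y),\ \pi(y)+\rho(y)),\qquad y\in N'.$$
Let $\mu^{(1)}$ be the average over $\pi$ of the image of $\mu'$ under $A\mapsto\theta_\pi(A)$.

The values of a uniform $\pi$ are uniform and $d$-wise independent. So, for $|T|\le d$, we have $\mu^{(1)}[T]=t^{-|Y|}\mu'[Y]$ if $T$ consists of one element from each cell of $\iota(Y)$ for some $Y\subseteq N'$. Otherwise $\mu^{(1)}[T]=0$.

For $J\subseteq[q]$, let $\sigma^J$ be the product of one copy of $\sigma$ on each cell of $J$, with all other cells empty. By Lemma 4, for $|T|\le d$ the moment $\sigma^J[T]$ equals $t^{-|J|}$ if $T$ consists of one element from each cell of $J$, and is zero otherwise. Therefore
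$$\mu^{(1)}\equiv_d\mu'[\emptyset]\,\delta_\emptyset+\xi_\iota,\qquad\text{where}\quad\xi_\iota=\sum_{Y\subseteq N',\ 1\le|Y|\le d}\mu'[Y]\,\sigma^{\iota(Y)}.$$
Since $\mu'$ is $d$-blind, $\xi_\iota$ depends only on $\iota$.

*Step 2: decoys.* Define the fixed measure
$$\nu=\lambda'\sum_{\emptyset\ne J\subseteq[q]}|\sigma|^J.$$
We have $0\le\mu'[Y]\le\lambda'$ for nonempty $Y$, so $\nu-\xi_\iota$ is nonnegative. There are at most $(|N|+1)^d$ moments of order at most $d$. By Carathéodory's theorem for cones, some nonnegative $\nu_\iota\equiv_d\nu-\xi_\iota$ has at most that many atoms. Fix one such measure for each $\iota$, and let
$$\mu^{(2)}=\mu^{(1)}+\nu_\iota\equiv_d\mu'[\emptyset]\,\delta_\emptyset+\nu.$$
Thus $\mu^{(2)}$ is $d$-blind. Since $\xi_\iota$ has total mass zero, Lemma 4 gives
$$\nu_\iota[\emptyset]=\nu[\emptyset]\le\lambda'\big((1+\eta/q)^q-1\big)\le2\eta,$$
$$\mu^{(2)}[\{x\}]=\nu[\{x\}]\le\lambda'\,\frac{1+\eta}t\,(1+\eta/q)^{q-1}\le\frac{\lambda'e^{2\eta}}t.$$

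*Step 3: masking.* Let $\beta=\eta/k$, and fix $Z\subseteq\mathbb F_{qt}$ of density $\beta$. This is possible because $\beta qt=\eta q/k'$ is a power of two and, by (5), at least one. For each polynomial $\omega$ over $\mathbb F_{qt}$ of degree less than $d$, define the *mask*
$$M_\omega=\{x\in N:\omega(x)+\tau(x)\in Z\}.$$
Let $\mu$ be the average over $\omega$ of the image of $\mu^{(2)}$ under $A\mapsto A\cup M_\omega$. For every $\tau$, the membership indicators of a uniform mask are $d$-wise independent with mean $\beta$. Hence, for $|T|\le d$,
$$\mu[T]=\sum_{I\subseteq T}\beta^{|T\setminus I|}(1-\beta)^{|I|}\,\mu^{(2)}[I],$$
so $\mu$ is $d$-blind.

*The four properties.* The total mass $W$ is not random and is at most $\mu'[\emptyset]+2\eta$. Each singleton has value at most $\lambda'e^{2\eta}/t+2\beta\le\lambda$. If $\mu'$ has $m'$ atoms, then $\mu$ has at most
$$\big(m't^d+(qt+1)^d\big)(qt)^d\le m'q^{8d}.$$
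Finally, let $\alpha(S)\le\beta|S|$ be the fraction of masks that meet $S$. Then
$$f(S)=\alpha(S)W+(1-\alpha(S))\Big(\mathbf E_\pi f'(\theta_\pi^{-1}(S))+\nu_\iota\{A:A\cap S\ne\emptyset\}\Big).\tag{6}$$
The expression in large parentheses is at most $W$. It follows that
$$0\le f(S)-\mathbf E_\pi f'(\theta_\pi^{-1}(S))\le2\eta\,(1+|S|/k).\tag{7}$$
If $Y\subseteq N'$ has $k'$ elements and value at least $1$, then $\iota(Y)\times\mathbb F_t$ has $k$ elements and, by (7), value at least $1$. $\square$

**Each level costs a round.** At a level $i\ge1$, call $S$ *safe* if $\alpha(S)=1$, or if $|\theta_\pi^{-1}(S)|\le d_{i-1}$ for every $\pi$. Safety depends only on the secret of level $i$. By (6) and the blindness of $\mu_{i-1}$, that secret also determines the value of every safe set. The next lemma is proved in Appendix B.

**Lemma 6.** *At every level $i\ge1$, each fixed set is safe with probability at least $1-n^{-a-3}$.*

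Let $K_r=n^a$ and $K_{i-1}=K_it_i^{d_i}$. By (4), every $K_i$ is at most $n^{a+1}$. For the induction we allow outputs of any size.

**Lemma 7.** *Let $0\le i\le r$. The output $S\subseteq N_i$ of any $i$-round algorithm that makes at most $K_i$ queries to $f_i$ per round satisfies*
$$\mathbf E f_i(S)\le4\eta(i+1)\big(1+\mathbf E|S|/k_i\big).$$

*Proof.* For $i=0$, the output is independent of the secret. The image under $\theta_\pi$ of the single element of $N_{-1}$ is uniform in $N_0$. Hence $\mathbf E f_{-1}(\theta_\pi^{-1}(S))=\mathbf E|S|/(q_0k_0)$, and (7) gives the claim.

For $i\ge1$, we turn an $i$-round algorithm $\mathcal A$ for $f_i$ into an $(i-1)$-round algorithm $\mathcal A'$ for $f_{i-1}$:

1. Draw the secret of level $i$ and generate the first batch of $\mathcal A$.
2. If some query in this batch is unsafe, output $\emptyset$. Otherwise answer the batch from the secret, without making a query.
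3. Answer each later query using (6), with $t_i^{d_i}$ parallel queries to $f_{i-1}$.
4. When $\mathcal A$ outputs $S$, output $S'=\theta_\pi^{-1}(S)$ for a uniform $\pi$.

The first batch is independent of the secret. By Lemma 6, it contains an unsafe set with probability at most $n^{-2}\le\eta$. Outside this event the simulation is exact.

Each $\theta_\pi(y)$ is uniform in its own cell, so $\mathbf E|S'|/k_{i-1}\le\mathbf E|S|/k_i$. Using $f_i\le2$, then (7), and then the induction hypothesis,
$$\mathbf Ef_i(S)\le2\eta+\mathbf Ef_{i-1}(S')+2\eta\Big(1+\frac{\mathbf E|S|}{k_i}\Big)\le4\eta(i+1)\Big(1+\frac{\mathbf E|S|}{k_i}\Big).\qquad\square$$

*Proof of Theorem 3.* By (4), $|N_r|=q_r^3\le n$. Pad the ground set to $n$ elements with elements that cover nothing. Let $k=k_r$ and
$$f(S)=c\,f_r(S)+(1-c)\lambda_r|S|.$$
The second term adds one private point per element. By Lemma 5 and (4), the universe has size at most $2n$. Every singleton has value at most $\lambda_r$, and every marginal contribution is at least $(1-c)\lambda_r$, so $f$ has curvature $c$. Lemma 5 also gives $f(S^\star)\ge1$.

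A query to $f$ can be answered with one query to $f_r$. By Lemma 7, a feasible output satisfies
$$\mathbf Ef(S)\le8\eta(r+1)+(1-c)e^{4\eta(r+1)}\le1-c+16\eta(r+1).$$
The last inequality in (4) completes the proof. $\square$

## References

[1] E. Balkanski, A. Rubinstein, Y. Singer. The power of optimization from samples. NIPS, 2016.

[2] E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. STOC, 2017. arXiv:1512.06238.

[3] E. Balkanski, A. Rubinstein, Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. SODA, 2019.

[4] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.

[5] E. Balkanski, Y. Singer. Approximation guarantees for adaptive sampling. ICML, 2018.

[6] D. Chakrabarty, Z. Huang. Recognizing coverage functions. SIAM J. Discrete Math., 2015.

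[7] W. Chen, X. Sun, J. Zhang, Z. Zhang. Optimization from structured samples for coverage functions. ICML, 2020.

[8] R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. Mem. Amer. Math. Soc., 1996.

[9] A. Ene, H. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. SODA, 2019.

[10] M. Fahrbach, V. Mirrokni, M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. SODA, 2019.

[11] Y. Filmus, R. Schwartz, A. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553.

[12] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. Combinatorica, 1996.

[13] N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.

[14] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.

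[15] R. Roth, G. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). SIAM J. Comput., 1991.

[16] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. SODA, 2015.

# Appendix

## A Missing proof from Section 4

*Proof of Lemma 3.* For any $B$ and any nonempty $T$, not necessarily disjoint, inclusion-exclusion gives
$$\mu\{A:T\subseteq A,\ A\cap B=\emptyset\}=\sum_{I\subseteq T}(-1)^{|I|+1}f(B\cup I).$$
Splitting the definition of $v_x$ according to $J=A\cap R$, we get
$$v_x=\mathbf E_R\sum_{J\subseteq R,\ |J|\le L}\ \sum_{I\subseteq J+x}(-1)^{|I|+1}f\big((R\setminus J)\cup I\big)=\binom ns^{-1}\sum_X\gamma_x(X)f(X).$$
Here $\gamma_x(X)$ is the signed count of triples $(R,J,I)$ with $(R\setminus J)\cup I=X$. Every such $X$ has size at most $s+1\le k$.

Given $X$, a triple is determined by $J$, by $I$, and by whether $x\in R$. So $|\gamma_x(X)|\le2^{L+2}(n+1)^L$, and $\gamma_x(X)$ can be computed by enumeration.

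The number $F$ of feasible sets is at most $(n+1)\binom n{s+1}\le n(n+1)\binom ns$. For a uniform sample $X$, the variable $F\binom ns^{-1}\gamma_x(X)f(X)$ therefore has mean $v_x$ and absolute value at most $n^{O(L)}f(S^\star)$. Let $\hat v_x$ be its average over $n^{O(L)}$ samples. Hoeffding's inequality and a union bound over $x$ finish the proof. $\square$

## B Missing proof from Section 5

*Proof of Lemma 6.* Use the notation of Lemma 5 and put $\Lambda=(a+4)\ell$. By (4), there are at most $n$ choices of $\omega$ and at most $n$ choices of $\pi$.

Suppose first that $|S|\ge\Lambda/\beta$. For fixed $\omega$, the randomness of $\tau$ places each element in $M_\omega$ independently with probability $\beta$. So $M_\omega$ misses $S$ with probability at most $e^{-\Lambda}\le n^{-a-4}$. A union bound over $\omega$ shows that $\alpha(S)=1$ with the required probability.

Now suppose that $|S|<\Lambda/\beta=\Lambda tk'/\eta$, and fix $\pi$. Conditioned on the images of any other elements, $\theta_\pi(y)$ is uniform on at least $(q-|N'|)t\ge qt/2$ elements. Hence
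$$\Pr\big[|\theta_\pi^{-1}(S)|>d'\big]\le\Big(\frac{2|N'|k'\Lambda}{\eta q}\Big)^{d'+1}.$$
We have $2\Lambda\le2h^3\le1/\eta$. By (5), the base of this power is at most $q^{8/C-1}\le q^{-1/2}$. Also,
$$\frac{(d'+1)\log q}2\ge\frac{\ell\log q}{16(r+1)\log q'}=\frac{C\ell}{16(r+1)}=(a+4)\ell.$$
The probability is thus at most $n^{-a-4}$. A union bound over $\pi$ completes the proof. $\square$

## C Impossibility of faster recovery

**Claim.** *Let $n$ be large, and let $r\ge1$ and $b\ge2$ be integers with $4b^r\le\log n$ and $4b^{r-1}\log\log n\le\log n$. Suppose an $r$-round algorithm recovers, with probability at least $2/3$, every weighted coverage function with $n$ elements and universe size at most $n$. Then it makes at least $n^{b/8}/6$ queries in the worst case.*

*Proof.* Put $d_i=b^{r-i}$. Level $0$ has $n_0=d_0+1$ elements. According to a fair bit, its measure gives unit mass either to every even subset or to every odd subset. It is $d_0$-blind, and the two resulting functions differ.

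For $1\le i\le r$, let $N_i$ have $n_i=\lfloor n^{1/(2d_i)}\rfloor$ elements. The hypotheses give $n_{i-1}\le n^{1/(4d_i)}$ and $n^{1/(8d_i)}\ge2$, so $n_{i-1}/n_i\le n^{-1/(8d_i)}$. Choose a uniform injection $\iota_i:N_{i-1}\to N_i$, with image $H$. Replace each atom $A$ of level $i-1$ by $\iota_i(A)\cup(N_i\setminus H)$.

For $|S|\le d_i$, the mass that $S$ leaves uncovered now depends only on $\iota_i$. We remove this dependence by adding atoms $N_i\setminus T$ with weights $w_T$, for all $|T|\le d_i$. They add $\sum_{T\supseteq S}w_T$ to the uncovered mass. This system is triangular, so signed weights can cancel the uncovered mass of all such $S$. Adding one large constant, independent of $\iota_i$, to every $w_T$ makes the weights nonnegative. The resulting level is $d_i$-blind.

The top level has at most $2^{d_0}+\sum_{i\ge1}(n_i+1)^{d_i}\le n$ atoms. Pad its ground set to $n$ elements.

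A query $S$ to level $i$ is determined by $\iota_i$ alone unless $S\subseteq H$ and $|S|>d_{i-1}$. For fixed $S$, this event has probability at most $(n_{i-1}/n_i)^{d_{i-1}}\le n^{-b/8}$. Once $\iota_i$ is revealed, each query to level $i$ reduces to at most one query to level $i-1$.

Reveal $\iota_r,\dots,\iota_1$, one after each round. If the algorithm makes at most $K$ queries, then outside an event of probability at most $Kn^{-b/8}$ its transcript is the same for both values of the bit. It therefore succeeds with probability at most $1/2+Kn^{-b/8}$. $\square$

Taking $b$ to be a large constant shows that recovery with polynomially many queries needs $\Omega(\log\log n)$ rounds. For fixed $r$, taking $b=\lfloor(\frac14\log n)^{1/r}\rfloor$ gives a lower bound of $n^{\Omega((\log n)^{1/r})}$ queries. Both match Theorem 1 for polynomial-size universes.
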